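# A Direct Proof of Consistency for Estimated Probabilistic Context-free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Nederhof and Satta that probabilistic context-free grammars estimated by relative frequency, by cross-entropy minimization or by expectation maximization are consistent, whatever the form of their rules. A single induction shows that the estimated grammar, run for any number of steps, uses each rule no more often on average than the training derivations do. Consistency follows by adding up these bounds. The same bounds show that if the first iteration of expectation maximization is defined, then so are all later ones.

## 1 Introduction

A probabilistic context-free grammar describes a random rewriting procedure, and is called consistent if this procedure stops with probability one. Arbitrary rule probabilities need not have this property. That probabilities estimated from data do have it was conjectured in (Wetherell, 1980), and proved for finite samples of parse trees in (Chaudhuri et al., 1983).

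Expectation maximization was treated, for restricted grammars, by spectral analysis in (Sánchez and Benedí, 1997) and by counting in (Chi and Geman, 1998). Unrestricted grammars and infinite sets of training derivations were covered in (Nederhof and Satta, 2006). That proof shows that the estimate minimizes a cross-entropy, and that renormalizing an inconsistent grammar would lower it. Spectral methods also show that the estimated grammars are subcritical, so that their derivations have finite expected length (Chi, 1999; Etessami et al., 2013). A recent proof for finite samples, in (Bottou and Viegas, 2026, Corollary 5.5), combines counting with renormalization and a logarithmic inequality.

In this paper we prove the general theorem from one observation: a nonterminal must be introduced before it is rewritten. If the estimated grammar has so far used no rule more often than the training derivations, on average, then it has introduced no nonterminal more often, and so it cannot overuse a rule at the next step. The proof needs no optimization, no grammar transformation, no eigenvalues and no equations for termination probabilities.

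The closest earlier proof, and the simplest we know of, is that of (Chi and Geman, 1998), from which we take the counting identity (5) below. It introduces an unknown probability of non-termination for each nonterminal, relates these unknowns by a union bound over subtrees, and cancels them in a weighted sum. Although published for grammars without empty or unary rules, that calculation extends to any one estimation step with finite expected counts. It does not show that the counts at the next step are finite, which is an issue once such rules are allowed. Our argument dispenses with the unknowns and with the decomposition into subtrees, and one inequality settles both consistency and finiteness.

The induction itself is adapted from Markov chain theory, where it is the usual way to bound expected numbers of visits by a solution of the balance equations (Norris, 1997, Section 1.7). Analogous results are known for Markov decision processes (Altman, 1999; Laroche et al., 2022) and for flow networks (Brunswic et al., 2024, Theorem 2). Our contribution is to show that this induction suffices for the whole theorem on grammars. None of the results just cited is assumed.

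Section 2 fixes notation and Section 3 recalls the estimators. Section 4 contains the induction, Section 5 derives the theorem, and Section 6 concludes.

## 2 Preliminaries

Our notation largely follows (Nederhof and Satta, 2006). A **context-free grammar** (CFG) $G=(N,\Sigma,S,R)$ has finite sets of nonterminals $N$, terminals $\Sigma$ and rules $R$, and a start symbol $S\in N$. In a rule $A\to\alpha$, any $\alpha\in(N\cup\Sigma)^*$ is allowed.

A **derivation** is a sequence of rules $d=\pi_1\cdots\pi_m$, $m\ge0$, that can be applied in turn starting from $S$, each to the left-most nonterminal. Its length is $|d|=m$. It is **complete** if it results in a terminal string, written $y(d)$. The complete derivations form the set $D(G)$.

We write $f(\pi,d)$ for the number of uses of rule $\pi$ in $d$, and $f(A,d)=\sum_\alpha f(A\to\alpha,d)$ for the number of times $d$ rewrites $A$. The number of occurrences of $A$ in a string $\beta$ is $f(A,\beta)$.

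A **probabilistic** CFG (PCFG) $(G,p)$ assigns probabilities to the rules, with $\sum_\alpha p(A\to\alpha)=1$ for each $A$. We put $p(d)=\prod_i p(\pi_i)$ and $p(w)=\sum_{y(d)=w}p(d)$. The PCFG is **consistent** if

$$\sum_{d\in D(G)}p(d)=1. \tag{1}$$

## 3 Estimation of PCFGs

The three methods studied in (Nederhof and Satta, 2006) are, as observed there, instances of one formula. Let $p_D$ be a probability distribution over a finite or infinite set $D\subseteq D(G)$. Its expected counts and expected length are

$$c(\pi)=E_{p_D}\,f(\pi,d),\qquad c(A)=E_{p_D}\,f(A,d),\qquad \ell=E_{p_D}\,|d|=\sum_{\pi\in R}c(\pi).$$

The formula gives rule $A\to\alpha$ the probability $c(A\to\alpha)/c(A)$. If $\ell=\infty$, one of these ratios is $\infty/\infty$ and no grammar is obtained. We therefore say that the estimator is **defined** when $\ell<\infty$. In that case we call a PCFG $(G,\hat p)$ an **estimate** from $p_D$ if, for all rules,

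$$\hat p(A\to\alpha)\cdot c(A)=c(A\to\alpha). \tag{2}$$

This leaves the probabilities for an unobserved nonterminal, with $c(A)=0$, free to be chosen in any way.

The **cross-entropy minimization** method applies (2) to an arbitrary $p_D$. Its optimality property plays no part in our proof, and is discussed in Appendix A.

The **supervised maximum likelihood** method applies (2) to the relative frequencies of the derivations in a finite tree bank. It is always defined.

The unsupervised method, **expectation maximization** (EM), takes a finite set $C$ of sentences, with relative frequencies $p_C(w)>0$. It starts from a PCFG $(G,p)$, not necessarily consistent, with $p(w)>0$ for all $w\in C$. One iteration replaces $p$ by an estimate from the distribution

$$p_D(d)=p_C(y(d))\cdot\frac{p(d)}{p(y(d))},\qquad D=\{d\in D(G)\mid y(d)\in C\}. \tag{3}$$

The requirement $\ell<\infty$ is tacit in (Nederhof and Satta, 2006) and explicit in (Etessami et al., 2013). It can fail at the first iteration of EM. Take $C=\{\varepsilon\}$, with $\varepsilon$ the empty string, and rules $S\to SS$ and $S\to\varepsilon$ of probability $\frac12$ each. From $p(\varepsilon)=\frac12+\frac12p(\varepsilon)^2$ we get $p(\varepsilon)=1$, so $p_D=p$. Then $\ell=1+\frac12\cdot2\ell$, which forces $\ell=\infty$. We will see that no later iteration can be the first to fail.

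## 4 Truncation

Fix $p_D$ with $\ell<\infty$ and an estimate $(G,\hat p)$ from it. Run this grammar from $S$: as long as there is a left-most nonterminal $A$, rewrite it by a rule $A\to\alpha$ drawn with probability $\hat p(A\to\alpha)$. The **truncation** $d_n$ consists of the first $n$ steps of the run, or of the whole run if it stops sooner. This random derivation has finitely many possible values. We write $\Pr$ and $E$, without subscript, for probability and expectation under the run.

The number of occurrences of $A$ **introduced** by a derivation $d$, including the initial $S$, is

$$g(A,d)=f(A,S)+\sum_{(B\to\beta)\in R}f(B\to\beta,d)\cdot f(A,\beta). \tag{4}$$

A complete derivation rewrites each of these occurrences exactly once, so

$$g(A,d)=f(A,d)\qquad\text{for } d\in D(G). \tag{5}$$

**Lemma 1** *For every $n\ge0$ and every rule $\pi$, we have $E\,f(\pi,d_n)\le c(\pi)$.*

*Proof.* For $n=0$ the left-hand side is zero. If the claim holds for $n$ and all rules, then

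$$\begin{aligned}
E\,f(A\to\alpha,d_{n+1})
&=\hat p(A\to\alpha)\cdot E\,f(A,d_{n+1})\\
&\le\hat p(A\to\alpha)\cdot E\,g(A,d_n)\\
&\le\hat p(A\to\alpha)\cdot E_{p_D}\,g(A,d)\\
&=c(A\to\alpha).
\end{aligned} \tag{6}$$

The first line holds because each step that rewrites $A$ draws $A\to\alpha$ with probability $\hat p(A\to\alpha)$. The second holds because an occurrence rewritten within $n+1$ steps was introduced within $n$ steps. The third is the inductive hypothesis, applied to each term of (4). The last is (5) followed by (2). ■

## 5 Consistency

We now add up the bounds of Lemma 1, and apply the result to the methods of Section 3.

**Lemma 2** *The estimate $(G,\hat p)$ is consistent, and $\sum_{d\in D(G)}\hat p(d)\cdot|d|\le\ell$.*

*Proof.* Summing Lemma 1 over all rules gives $E\,|d_n|\le\ell$. If $d_n$ is not complete then $|d_n|=n$, so for $n\ge1$ this event has probability at most $\ell/n$. Hence

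$$1-\frac{\ell}{n}\;\le\;\Pr(d_n\text{ is complete})\;=\sum_{d\in D(G),\ |d|\le n}\hat p(d)\;\le\;1. \tag{7}$$

Also, $\sum_{d\in D(G),\,|d|\le n}\hat p(d)\cdot|d|\le E\,|d_n|\le\ell$. Both claims follow as $n\to\infty$. ■

The first sentence of the following theorem is the main result of (Nederhof and Satta, 2006).

**Theorem** *For an arbitrary CFG, every PCFG obtained by cross-entropy minimization, by supervised maximum likelihood, or at any iteration of EM is consistent. Moreover, if the first iteration of EM is defined, then all iterations are defined.*

*Proof.* Each of these PCFGs is an estimate in the sense of (2), and is therefore consistent by Lemma 2.

For the second claim, suppose that an iteration leading from $p$ to $\hat p$ is defined. Each $w\in C$ has a derivation $d$ with $p_D(d)>0$. All rules of $d$ have positive counts, so $\hat p(w)\ge\hat p(d)>0$. We can thus form (3) with $\hat p$ in place of $p$. By Lemma 2, this new distribution has expected length at most $\ell/\min_{w\in C}\hat p(w)<\infty$. So the next iteration is defined as well. ■

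## 6 Conclusions

We have derived the consistency of estimated PCFGs by comparing two averages: at no point has the estimated grammar used a rule more often, in expectation, than the training derivations. Because the argument counts rewriting steps and never looks at the derived strings, empty rules, unary rules and infinite ambiguity need no separate treatment. The proof is also quantitative. By (7), the complete derivations of at most $n$ steps carry all but $\ell/n$ of the probability mass.

## A Cross-entropy minimization

The proof above does not depend on this appendix. Lemma 2 of (Nederhof and Satta, 2006) is phrased for any PCFG that minimizes

$$H(p_D\,\|\,p)=E_{p_D}\log\frac1{p(d)}=\sum_{\pi\in R}c(\pi)\cdot\log\frac1{p(\pi)}, \tag{8}$$

where $0\cdot\infty=0$. We recover that formulation by showing that a minimizer $p$ is an estimate. The minimum must be understood to be finite, since otherwise every PCFG on $G$ attains it, including inconsistent ones.

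We first show that $\ell<\infty$. Suppose instead that $I=\{A\mid c(A)=\infty\}$ is nonempty. Each $A\in I$ has a rule $\pi_A$ with infinite count. As (8) is finite, $p(\pi_A)=1$, and the other rules for $A$ have probability zero and hence count zero. By (4) and (5), each $A\in I$ occurs in the right-hand side of a rule with infinite count, that is, of some $\pi_B$ with $B\in I$. Since $I$ is finite, it contains a cycle of nonterminals, each introduced by the only rule ever used for its predecessor. Some derivation $d$ with $p_D(d)>0$ introduces a member of this cycle. Every later string in that derivation then contains a member of the cycle, which contradicts the completeness of $d$.

Now let $\hat p$ be an estimate from $p_D$. From (2) and (8),

$$H(p_D\,\|\,p)-H(p_D\,\|\,\hat p)=\sum_{A:\,c(A)>0}c(A)\sum_\alpha\hat p(A\to\alpha)\cdot\log\frac{\hat p(A\to\alpha)}{p(A\to\alpha)}. \tag{9}$$

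Gibbs' inequality states that $\sum_i a_i\log(a_i/b_i)\ge0$ for probability vectors $a$ and $b$, with equality only if $a=b$. Since $p$ is a minimizer, it must agree with $\hat p$ on the rules of every $A$ with $c(A)>0$. Thus $p$ satisfies (2), and it is consistent by our Lemma 2.
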